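# How Weak Is Weak Rule Dependence?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak rule dependence was introduced as a milder substitute for view independence in co-training. This paper shows that, when required of all voting rules over binary features, it is equivalent to view independence, with a single exception: a class whose distribution is unchanged by flipping every non-constant feature. If the second view determines the label, the same is true of the bound that the assumption was designed to support, that disagreement exceeds error. The proof rests on a uniqueness theorem for distributions on the Boolean cube. Ties are broken at random in the exact statement, and versions for deterministic rules and for noisy labels are also given.

## 1 Overview

Co-training (Blum and Mitchell, 1998) learns from unlabeled instances that come in two views. Its standard justification is the *agreement bound* of (Dasgupta et al., 2001): if the views are independent given the label, the disagreement between two nontrivial rules, one for each view, is an upper bound on their error.

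Abney (2002) objects that view independence is implausibly strong, since it allows the precision of every rule to be calculated from the precision of one. He proves the agreement bound under a condition that he calls *weak rule dependence*, and he gives an algorithm that searches a space of voting rules for a pair that agrees. The condition is usually cited as the first in a series of relaxations of independence. Later ones include expansion (Balcan et al., 2004) and the condition that (Blum and Mansour, 2017) call weak dependence. Wang and Zhou (2017) characterize when the co-training process succeeds. To my knowledge, no one has characterized when the agreement bound is true.

Weak rule dependence is a property of one pair of rules, and it cannot be checked without labels. The natural way to make it an assumption about the data is to require it of every pair in the search space. I ask how much dependence between the views this assumption permits.

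The answer is that it almost never permits any. Suppose that each class has one first-view feature whose frequency is not 0, 1/2, or 1. Then weak rule dependence for all voting rules is *equivalent* to view independence. If the second view determines the label, as Blum and Mitchell assume, the agreement bound for all voting rules is also equivalent to view independence. Hence no weaker assumption, of any form, can deliver it.

The starting point is Abney's own remark that his condition leaves no slack for a rule that cuts a class exactly in half. The difficulty is to show that so thin a family of rules pins down a whole distribution. A distribution is determined by the masses of all halfspaces (Cramér and Wold, 1936). It is determined by its halfspace depth function if its support is finite (Struyf and Rousseeuw, 1999; Koshevoy, 2002), though not in general (Nagy, 2018). Those uniqueness theorems use halfspaces of many different masses. I show that on the cube the single mass 1/2 suffices, unless the distribution is centrally symmetric.

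The proof shows that a certain graph of halving pairs is connected. Such graphs, and the device of rotating a hyperplane to find their edges, go back to (Lovász, 1971). In the plane they can have any number of components (Khovanova and Yang, 2013), so the geometry of the cube is essential.

The exact theorem allows a tied vote to be settled by a biased coin. I also give two versions without coins: an asymptotically sharp bound for data with rare features, and an exact result for infinitely many features. Finally, I consider noisy labels, and show that the agreement bound still entails the calculation of precisions to which Abney objected.

## 2 Problem Setting and Notation

An instance consists of two views $X_1, X_2$, each a vector of binary features, and a label $Y \in \{+1,-1\}$. Both labels have positive probability. The number of features is finite, except in theorem 5. Throughout, $F$ is a rule on the first view and $G$ is a rule on the second.

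A *voting rule* is given by an affine function $h$ of the features and a number $c \in [0,1]$. It predicts $+$ where $h>0$ and $-$ where $h<0$. Where $h=0$, it tosses an independent coin and predicts $+$ with probability $c$. A rule with no ties is *deterministic*.

On a finite cube we may take the coefficients of $h$ to be integers, and read them as net votes. These are then the classifiers of Abney's Greedy Agreement Algorithm, with a default vote allowed, and with ties resolved because the agreement bound concerns rules that do not abstain. Any conjunction of feature values is a deterministic voting rule. In particular, so is the test $X_2=w$.

We write $\mu_\ell$ for the distribution of $X_1$ given $Y=\ell$, and $\mu_{\ell,w}$ for its distribution given also $X_2=w$. We condition only on events of positive probability. The *frequency* of a feature in class $\ell$ is its probability under $\mu_\ell$.

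Let $F(x) \in [-1,1]$ be the expected prediction at $x$. The *bias* of $F$ under a distribution $\mu$ is $\mu(F)=\sum_x \mu(x)F(x)$. A rule is *balanced* if its bias is zero.

## 3 Agreement and Weak Rule Dependence

We begin by restating two conditions from (Abney, 2002) in terms of bias.

**Definition 1** *Rules $F,G$ satisfy* weak rule dependence *just in case, conditional on each label $\ell$,*

$$\bigl|\Pr[G=+\mid F=+]-\Pr[G=+\mid F=-]\bigr| \;\le\; p_2\,\frac{q_1-p_1}{2p_1q_1}.$$

*Here $p_1$ and $p_2$ are the probabilities of the rarer values of $F$ and $G$ in class $\ell$, and $q_1=1-p_1$. The condition is vacuous if $p_1=0$.*

Let $B$ be either of the events $G=+$ and $G=-$, and let $\nu$ be the distribution of $X_1$ given $B$ and $Y=\ell$. Multiplying the left side by $2p_1q_1$ gives the absolute covariance of $F$ with the indicator of $B$, which is $\Pr[B\mid Y=\ell]\,|\nu(F)-\mu_\ell(F)|$. Also $q_1-p_1=|\mu_\ell(F)|$. So weak rule dependence says that, for both choices of $B$,

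$$|\nu(F)-\mu_\ell(F)| \le |\mu_\ell(F)|. \tag{1}$$

If $F$ is deterministic and $H$ is the set on which it predicts $+$, this reads $|\nu(H)-\mu_\ell(H)|\le|\mu_\ell(H)-1/2|$.

**Definition 2** *Rules $F,G$ satisfy the* agreement bound *just in case $\Pr[F\ne G]<\min_u\Pr[F=u]$ implies*

$$\min\bigl(\Pr[F\ne Y],\ \Pr[-F\ne Y]\bigr)\le\Pr[F\ne G].$$

In terms of expectations, this says that $E[FG]\le\max(|E[F]|,|E[FY]|)$. Since $\max(|a+b|,|a-b|)=|a|+|b|$, it is equivalent to

$$E[FG]\le\sum_\ell \Pr[Y=\ell]\,|\mu_\ell(F)|. \tag{2}$$

Suppose $F$ has nonnegative bias in both classes. Then the right side of (2) is $E[F]$. Taking $G$ to predict $-$ only at $w$, we obtain the following.

**Lemma 1** *Suppose $F$ has nonnegative bias in both classes, and satisfies the agreement bound with every deterministic voting rule $G$. Then $E[F\mid X_2=w]\ge0$ for all $w$.*

One more definition is needed to describe the exceptional case.

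**Definition 3** *Given a distribution $\mu$ on the cube, the* mirror image *$\bar x$ of a point $x$ is obtained by flipping every feature that is not constant under $\mu$. We call $\mu$* symmetric *just in case it is invariant under this map. Class $\ell$ is* mirrored *just in case every $\mu_{\ell,w}$ is invariant under the mirror map of $\mu_\ell$.*

In a mirrored class, every first-view feature has frequency exactly 0, 1/2, or 1.

**Theorem 1** *Consider the following statements.*

*(a) All pairs of voting rules satisfy weak rule dependence.*

*(b) In each class, either the views are independent or the class is mirrored.*

*(c) All pairs of voting rules satisfy the agreement bound.*

*Then (a) implies (b), and (b) implies (c). If $Y$ is a function of $X_2$, then (c) implies (b).*

View independence obviously implies (a). So when neither class is mirrored, (a) is equivalent to view independence. If $Y$ is also a function of $X_2$, the same holds for (c).

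The substance of theorem 1 is a fact about a single distribution.

**Theorem 2** *Let $\mu$ be a distribution on $\{0,1\}^n$, and let $\nu$ be a distribution on the support of $\mu$. Every voting rule that is balanced for $\mu$ is balanced for $\nu$ just in case either $\nu=\mu$, or both are invariant under the mirror map of $\mu$.*

In particular, two different distributions with the same balanced rules must both be symmetric, as we see by taking $\mu$ to be their average. The next two sections prove these theorems.

## 4 The Halving Graph

Fix $\mu$, with support $S$. For an affine function $h$, let $Z(h)$ be its set of zeros in $S$, and let

$$\Psi(h)=\mu(h>0)-\mu(h<0).$$

We write $h\triangleright k$ for $h+\epsilon k$, with $\epsilon>0$ small enough that $k$ affects the sign only at vertices where $h$ vanishes.

**Definition 4** *An affine function $h$ is* central *just in case $\mu(h>0)<1/2$ and $\mu(h<0)<1/2$. The* halving graph *has vertex set $S$. It joins $x$ and $y$ just in case $Z(h)=\{x,y\}$ for some central $h$.*

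**Theorem 3** *If the halving graph is disconnected, then $\mu$ is symmetric.*

We use one elementary property of the cube. A $j$-dimensional affine subspace projects bijectively onto some $j$ of the coordinates, and the cube vertices in it project into $\{0,1\}^j$. Thus a line contains at most two vertices. A plane contains at most four, and if there are four, they form a parallelogram.

Assume the graph is disconnected. Color one component red and the rest of $S$ blue. We first determine what can happen in a plane.

**Lemma 2** *Suppose $h$ is central, and $Z(h)$ spans a plane and contains both colors. Then $Z(h)$ is a parallelogram, the two ends of each diagonal have the same color and the same mass, and $\Psi(h)=0$.*

Write $Z=Z(h)$, $m=1/2-\mu(h>0)$ and $m'=1/2-\mu(h<0)$. These numbers are positive, and their sum is $\mu(Z)$. Negating $h$ if necessary, assume $m\le m'$.

Let $pq$ be a side of the polygon $Z$. Choose $k$ to vanish at $p,q$ and be negative on the rest of $Z$. If $\mu(p)+\mu(q)>m$, the rest of $Z$ has mass less than $m'$, so $h\triangleright k$ is central and joins $p$ to $q$. Hence

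$$\mu(p)+\mu(q)\le m \quad\text{for every side } pq \text{ whose ends differ in color.} \tag{3}$$

If $Z$ were a triangle, two of its sides would satisfy (3). Adding them would give $\mu(Z)<2m$, which is false. So $Z$ is a parallelogram.

Suppose the ends of a diagonal differ in color. Each of the other two vertices then lies on a side satisfying (3), so each has mass less than $m$. Tilting $h$ about the diagonal sends one of them to each side and leaves $h$ central. This joins the ends of the diagonal, a contradiction.

The colors therefore alternate, and all four sides satisfy (3). Two opposite sides together have mass $m+m'\ge2m$. So $m=m'$, and every side has mass exactly $m$. This proves the lemma.

The proof of theorem 3 now has three steps.

**Rotating about a farthest pair.** Choose a red point $x$ and a blue point $y$ whose Hamming distance is as large as possible. By flipping coordinates, we may assume that $x=0$ and that $y=1_D$, the indicator vector of a set $D$ of features.

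Let $V$ be the vector space of affine functions that vanish at $x$ and $y$. Each plane $\Pi$ spanned by $x$, $y$ and a third point of $S$ determines a hyperplane of $V$, consisting of the functions that vanish on $\Pi$. We call it the *wall* of $\Pi$. Distinct planes have distinct walls.

If $h\in V$ lies on no wall, then $Z(h)=\{x,y\}$, so $h$ is not central. Exactly one of its two open sides therefore has mass at least 1/2. Let $s(h)$ be the sign of that side. The function $s$ is locally constant off the walls, and $s(-h)=-s(h)$.

Say that a wall *switches at $h$* if $h$ lies on that wall and no other, and $s$ takes both values arbitrarily near $h$. Some wall switches somewhere, since a point off the walls can be joined to its negative by a path that crosses walls one at a time.

Suppose the wall of $\Pi$ switches at $h$. A nearby function with $s=+$ is negative wherever $h$ is negative, so $\mu(h<0)<1/2$. Likewise $\mu(h>0)<1/2$. Thus $h$ is central, and lemma 2 applies to $Z(h)=S\cap\Pi$. This set is a parallelogram in which $xy$ is a side. Its vertices must be

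$$0\ \text{(red)},\qquad 1_D\ \text{(blue)},\qquad 1_{D\cup E}\ \text{(red)},\qquad 1_E\ \text{(blue)}$$

for some nonempty set $E$ disjoint from $D$.

Only one wall can switch. For if a second did, with set $E'\ne E$, the red point $1_{D\cup E}$ and the blue point $1_{E'}$ would be at distance $|D|+|E\triangle E'|$. This exceeds the distance between $x$ and $y$.

**Balance about a plane.** Let $\Pi$ be the plane of the one switching wall. Two points on the same side of this wall, and on no other wall, can be joined within that side by a path that crosses the other walls one at a time. So $s$ is constant on each side, and the two constants are opposite. The wall therefore switches at *every* one of its points that lies on no other wall. By lemma 2, $\Psi=0$ at all such points.

Let $k$ be such a point, and let $h$ be any function vanishing on $\Pi$. Then $h\triangleright k$ and $h\triangleright(-k)$ are also such points, and $\Psi(h)$ is the average of their values of $\Psi$. Hence

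$$\Psi(h)=0\quad\text{for every affine } h \text{ that vanishes on }\Pi. \tag{4}$$

Applying (4) to a coordinate outside $D\cup E$ shows that it is zero throughout $S$. We discard these coordinates. The mirror map now flips all coordinates, and the diagonals of our parallelogram are mirror pairs. By lemma 2, each of its vertices has the same mass as its mirror image.

**The remaining points.** Take any point of $S$ outside $\Pi$, and let $W$ be the three-dimensional affine subspace that it spans with $\Pi$. Since $W$ contains the center of the cube, it is closed under the mirror map.

Choose three coordinates $z_1,z_2,z_3$ onto which $W$ projects bijectively, and name the points of $W$ by their projections. After flipping and permuting these coordinates, the parallelogram consists of $000$ and $111$ in one color, and $110$ and $001$ in the other. Put

$$e=\mu(100)-\mu(011),\qquad e'=\mu(101)-\mu(010),$$

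where points outside $S$ have mass zero. We must show that $e=e'=0$.

Choose $g$ vanishing on $W$ with $Z(g)=S\cap W$. Both $g$ and $g\triangleright(z_1-z_2)$ vanish on $\Pi$, and their values of $\Psi$ differ by $e+e'$. By (4), $e+e'=0$.

Within $W$, the mass of the face $z_3=0$ exceeds that of the face $z_3=1$ by $e-e'$. Suppose $e-e'>0$. By (4), each open side of $g$ has mass $(1-\mu(W))/2$, so $g\triangleright z_3$ is central. Its zeros are $000$, $110$, and at least one of $100$ and $010$. By lemma 2, they form a parallelogram in which the diagonal from $000$ to $110$ has ends of the same color. This is false.

The case $e-e'<0$ is excluded in the same way, using $1-z_3$. Hence $e=e'=0$, and theorem 3 is proved.

## 5 The Strength of Weak Rule Dependence

We next prove theorem 2. Suppose every rule balanced for $\mu$ is balanced for $\nu$, and let $\rho(x)=\nu(x)/\mu(x)$. We claim that $\rho$ takes equal values at the ends of each edge of the halving graph.

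Let a central function $h$ join $x$ and $y$, and put $m=1/2-\mu(h>0)$. Then $0<m<\mu(x)+\mu(y)$. We obtain a balanced rule by following the sign of $h$ away from $x$ and $y$, and predicting $+$ on a total mass $m$ at these two points. This can be done by filling $x$ first, or by filling $y$ first. In either case at most one of the points needs a coin, so the result is a voting rule of the form $h\triangleright k$.

The two rules predict $+$ on masses $\alpha=\min(m,\mu(x))$ and $\alpha'=\max(0,m-\mu(y))$ at $x$, and $\alpha>\alpha'$. Under $\nu$, their probabilities of predicting $+$ differ by

$$(\alpha-\alpha')\bigl(\rho(x)-\rho(y)\bigr).$$

Both probabilities are 1/2, which proves the claim.

If $\mu$ is not symmetric, the graph is connected by theorem 3. Then $\rho$ is constant and $\nu=\mu$. If $\mu$ is symmetric, any $h$ with $Z(h)=\{x,\bar x\}$ is central, because the mirror map exchanges its two sides. Then $\rho(x)=\rho(\bar x)$, so $\nu$ is invariant as well.

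For the converse, let $\mu$ be symmetric, and consider the *even part* of a voting rule:

$$F^{e}(x)=\tfrac12\bigl(F(x)+F(\bar x)\bigr).$$

It never takes both signs on $S$. Indeed, $h(x)+h(\bar x)$ is constant on $S$. If the constant is positive, one of $F(x),F(\bar x)$ equals 1, so $F^e\ge0$. The negative case is similar. If the constant is zero, $F^e$ takes only the values $0$ and $2c-1$.

Under an invariant distribution, $F$ and $F^e$ have the same mean. So if $F$ is balanced for $\mu$, then $F^e$ vanishes on $S$, and $F$ is balanced for every invariant $\nu$. This completes the proof of theorem 2.

Theorem 1 follows quickly. Assume (a). By (1), a rule balanced for $\mu_\ell$ is balanced for each $\mu_{\ell,w}$. Theorem 2 then gives (b).

Assume (b). For a given $F$ and $\ell$, the biases $\mu_{\ell,w}(F)$ never take both signs as $w$ varies. In an independent class they are all equal, and in a mirrored class they are means of $F^e$. Their absolute values therefore average to $|\mu_\ell(F)|$. Since $|G|\le1$, this gives (2), and hence (c).

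Finally, assume (c), and suppose $Y$ is a function of $X_2$. Let $F$ be balanced for $\mu_\ell$. Replacing $F$ by $-F$ if necessary, we may assume its bias in the other class is nonnegative. By lemma 1, $\mu_{\ell,w}(F)=E[F\mid X_2=w]\ge0$ for every $w$ in class $\ell$. These numbers average to zero, so all of them are zero. Theorem 2 again gives (b), and theorem 1 is proved.

Two examples show the limits of the theorem. First, the mirrored case does occur. Let $n$ be even, and within a class let the two views be uniform on $\{0,1\}^n$, subject to having the same parity. Each conditional distribution $\nu$ is invariant and satisfies $|\nu(x)-\mu(x)|\le\mu(x)$. So $|\nu(F)-\mu(F)|\le\mu(|F^e|)=|\mu(F)|$. Thus (1) holds, although the views share a full bit.

Second, the features must be binary. Let $X_1$ be one feature with values $0,1,2$, and let $X_2$ be a fair bit that selects between the distributions $(.14,.60,.26)$ and $(.26,.40,.34)$. Their average is $\mu=(.2,.5,.3)$. The rule $F_0$ that predicts $+$ with probabilities $(0,.4,1)$ is balanced for all three. Every other nonconstant voting rule lies, up to sign, pointwise above or below $F_0$. Since $|\nu(x)-\mu(x)|\le\mu(x)$ here too, applying the same estimate to $F-F_0$ gives (1). Yet there is neither independence nor symmetry.

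## 6 Doing Without the Coin

Theorem 1 uses coins to make rules exactly balanced, and it does not say how large a violation must be. In this section, weak rule dependence is assumed only for deterministic rules.

Features in language data usually come from templates, such as "the head word is $v$", and each instance has one value for the template. A single template whose values are all rare is enough to make every voting rule nearly independent of the other view, whatever features the rule uses.

**Theorem 4** *Let $T$ be a set of first-view features, each with frequency at most $\zeta<1$ in class $\ell$. Suppose that every instance of the class has exactly $j\ge1$ features from $T$. If all pairs of deterministic voting rules satisfy weak rule dependence, then for every deterministic voting rule $F$ and every $w$,*

$$\bigl|\Pr[F=+\mid X_2=w,\,Y=\ell]-\Pr[F=+\mid Y=\ell]\bigr|\le\frac{\zeta}{1-\zeta}.$$

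Write $\mu=\mu_\ell$. Let $H$ be the set on which $F$ takes its more probable value. Let $\sigma=\pm(\mu_{\ell,w}-\mu)$, with the sign chosen so that $\sigma(H)\ge0$. Regarding features as sets,

$$\sum_{A\in T}\sigma(H\cap A)=j\,\sigma(H),\qquad \sum_{A\in T}\mu(H\cap A)=j\,\mu(H).$$

So there is an $A\in T$ with $\mu(H\cap A)>0$ for which the ratio $\sigma/\mu$ is no larger on $H\cap A$ than on $H$. Removing $A$ from $H$ does not decrease the ratio, and it reduces the mass by at most $\zeta$. The new set is still defined by a voting rule, since we need only give $A$ enough opposing votes.

Repeat this as long as the mass exceeds $(1+\zeta)/2$. We arrive at a set $H'$ with $|\mu(H')-1/2|\le\zeta/2$. By (1),

$$\sigma(H)\le\frac{\sigma(H)}{\mu(H)}\le\frac{\sigma(H')}{\mu(H')}\le\frac{\zeta/2}{(1-\zeta)/2},$$

which proves the theorem.

In the data of (Collins and Singer, 1999), which Abney uses, the complete name is itself a feature. Every function of the name is then a voting rule, and theorem 4 bounds total variation distance.

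The bound is asymptotically sharp. Let each view be uniform on an odd number $N=1/\zeta$ of names. With probability $1/(N+1)$ the two names are made equal, and otherwise they are drawn independently. For a set of $M\ge(N+1)/2$ names, conditioning on the second view changes its probability by at most $M/(N(N+1))\le M/N-1/2$. So (1) holds. But the probability of a single name changes by as much as $\zeta(1-\zeta)/(1+\zeta)$.

With infinitely many features, exact independence returns. Each rule still consults only finitely many of them.

**Theorem 5** *Let the views have countably many binary features, and suppose $\mu_\ell$ has the following properties.*

*(i) Among three independent draws, there is almost surely a feature on which the first differs from both of the others.*

*(ii) Some feature has frequency other than 0, 1/2, or 1.*

*If all pairs of deterministic voting rules satisfy weak rule dependence, then the views are independent in class $\ell$.*

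Property (i) holds, for example, if the features include an independent family whose frequencies satisfy $\sum p_i(1-p_i)=\infty$.

Write $\mu=\mu_\ell$. Let $\nu$ be the distribution of $X_1$ given $Y=\ell$ and the values of finitely many second-view features. It has a bounded density $\rho$ with respect to $\mu$, and it suffices to show that $\rho$ is constant. Call a set *admissible* if it is an almost-everywhere limit of sets defined by deterministic voting rules. By (1), an admissible set of $\mu$-mass 1/2 has $\nu$-mass 1/2.

**Splitting cells.** The first $n$ features divide the space into *cells*, which we identify with the vertices of $\{0,1\}^n$. The score $f(z)=\sum_{i>n}3^{-i}z_i$ is injective on each cell, and by (i), $\mu$ has no atoms. So for each cell $x$ and each $\alpha\in[0,\mu(x)]$, some threshold on $f$ cuts off an upper part $x[\alpha]$ of mass $\alpha$.

Suppose an affine function $h$ vanishes on at most three cells. Then $\{h>0\}$, together with any upper parts of these cells, is admissible. Indeed, the cells are affinely independent, so some affine $k$ interpolates their thresholds. We use $h+\epsilon(f-k)$, and truncate the series for $f$.

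**Choosing two functions.** Let feature 1 be the one in (ii). Draw $\xi$ and $\eta$ independently from $\mu$, conditional on their differing in feature 1. Flip coordinates so that $\xi=0$ and $\eta=1_D$. Apply (i) with each of the three draws in the first role. By Fubini's theorem, for almost every such pair, both of the following sets are null:

- the points that vanish outside $D$;
- the points that are constant on $D$.

Let $D_n=D\cap\{1,\dots,n\}$. Let $b$ be minus the sum of the other features among the first $n$. Since the first set is null, $\mu(b<0)>1/2$ for large $n$.

Let $\phi_n$ be the mass of the points that are constant on $D_n$, so that $\phi_n\to0$. Let $U_n$ be the space of linear functions of the features in $D_n$ whose coefficients sum to zero.

We claim that $\Psi$ does not vanish on every $U_n$. Suppose it does. Given a nonconstant pattern $v$ on $D_n$, choose $a\in U_n$ vanishing only at the patterns $0,1,v,1-v$, and choose $k\in U_n$ with $k(v)=1$. Then

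$$\mu(v)-\mu(1-v)=\Psi(a\triangleright k)-\Psi(a)=0.$$

The frequency of feature 1 is thus within $\phi_n/2$ of 1/2 for every $n$, contrary to (ii).

So fix $a_0$ in some $U_{n_0}$ with $\Psi(a_0)>0$. For $n\ge n_0$, choose $k\in U_n$ vanishing only at the constant patterns. One of $a_0\triangleright k$ and $a_0\triangleright(-k)$ has $\Psi\ge\Psi(a_0)$; call it $a$. It vanishes only at the constant patterns, and for large $n$,

$$\mu(a>0)=\tfrac12\bigl(1-\phi_n+\Psi(a)\bigr)>\tfrac12.$$

**Moving from $b$ to $a$.** Let $x,y$ be the cells of $\xi,\eta$. Consider $h_t=(1-t)b+ta$, for $t$ running from near 0 to near 1. These functions vanish at $x$ and $y$. The negative side has mass greater than 1/2 at the start, and the positive side has mass greater than 1/2 at the end.

Another cell $z$ can become a zero of $h_t$ only if $a(z)$ and $b(z)$ are both nonzero. In that case the plane through $x,y,z$ contains no fourth vertex. For such a vertex would be $z+y$, $z-y$ or $y-z$. The first two require $a(z)=0$, and the last requires $b(z)=0$. Hence, after a small perturbation of the path among functions vanishing at $x$ and $y$, cells change sides one at a time.

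Carry out each change gradually, through upper parts of the cell concerned. We obtain a family of sets $K$, disjoint from $x$ and $y$, such that $K\cup x[\alpha]\cup y[\beta]$ is always admissible. The mass of $K$ moves continuously from below $1/2-\mu(x)-\mu(y)$ to above $1/2$. Choosing $K$ of mass $1/2-\alpha-\beta$, we see that

$$\nu(x[\alpha])+\nu(y[\beta])=\tfrac12-\nu(K)$$

depends only on $\alpha+\beta$.

The two continuous functions on the left therefore have equal increments over intervals of equal length, so they are linear with a common slope. Thus $\nu(x)/\mu(x)=\nu(y)/\mu(y)$ for all large $n$. By martingale convergence, $\rho(\xi)=\rho(\eta)$ for almost every pair that differs in feature 1. Both values of that feature have positive probability, so $\rho$ is constant. This proves theorem 5.

## 7 Noisy Labels

When the second view does not determine the label, we cannot expect the agreement bound to imply independence. Inequality (2) involves only the distributions of $(X_1,Y)$ and $(X_1,X_2)$. The most it can say is that these two distributions look as they would under independence. For data in which complete names are features, it does say this, up to a small error.

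The result is a form of Blackwell's (1953) comparison theorem for deterministic binary rules, and the duality argument is of the same kind as his.

**Theorem 6** *Suppose each value of $X_1$ has a feature of its own, and has probability at most $\zeta<1/4$ in each class. Suppose all pairs of deterministic voting rules satisfy the agreement bound. Then for every $w$, the distribution of $X_1$ given $X_2=w$ is within total variation distance $4\zeta/(1-4\zeta)$ of a mixture of $\mu_+$ and $\mu_-$.*

Let $\nu$ be the distribution in question, and let $\Delta$ be its distance from the set of mixtures. By the minimax theorem, some function $f$ with values in $[-1,1]$ satisfies $\nu(f)=m-2\Delta$, where $m=\min_\ell\mu_\ell(f)$. Put $\theta=4\zeta$ and

$$g=\theta+(1-\theta)(f-m)/2.$$

Then $g$ takes values in $[-1,1]$, its mean in each class is at least $\theta$, and $\nu(g)=\theta-(1-\theta)\Delta$.

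Minimize the $\nu$-mean over all functions with values in $[-1,1]$ whose class means are at least $\theta$. Some optimum is a vertex of the feasible polytope, so it has at most two values strictly between $-1$ and $1$. Round these down to $-1$. Each class mean falls by at most $4\zeta$, and the $\nu$-mean does not rise.

The result is a deterministic voting rule $F$ with nonnegative bias in both classes. By lemma 1,

$$0\le\nu(F)\le\theta-(1-\theta)\Delta,$$

which proves the theorem.

Now fix $G$, and average the conclusion over the values $w$ at which $G=+$. Identifying rules and labels with their positive sets, we find a number $\kappa$, not depending on $F$, such that

$$\Bigl|P(F\mid G)-P(F)-\kappa\bigl[P(F\mid Y)-P(F\mid\bar Y)\bigr]\Bigr|\le\frac{4\zeta}{1-4\zeta}$$

for every first-view rule $F$. The first two terms can be computed from unlabeled data. Given $P(Y)$, the precision of one rule fixes $\kappa$, and $\kappa$ then yields the precision of every other first-view rule. The error is $O(\zeta)$ as long as the quantities we divide by stay away from zero. This calculation was Abney's evidence that independence is too strong. Here it follows from the agreement bound alone.

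## 8 Conclusion

A distribution on the Boolean cube is determined by its balanced voting rules unless it is symmetric. Consequently, apart from mirrored classes, requiring weak rule dependence of all voting rules is the same as requiring view independence. When the second view determines the label, so is requiring the agreement bound.

None of this contradicts Abney's theorem about an individual pair of rules. It shows what an analysis of co-training with dependent views must give up. It must either restrict the rules, for instance to those already known to be accurate in each class, or weaken the inequality between error and disagreement, as analyses based on expansion do.

## References

Steven Abney. 2002. Bootstrapping. In *Proceedings of the 40th Annual Meeting of the ACL*, pages 360–367.

Maria-Florina Balcan, Avrim Blum, and Ke Yang. 2004. Co-training and expansion: Towards bridging theory and practice. In *Proceedings of NIPS*.

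David Blackwell. 1953. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24:265–272.

Avrim Blum and Yishay Mansour. 2017. Efficient co-training of linear separators under weak dependence. In *Proceedings of COLT*, pages 302–318.

Avrim Blum and Tom Mitchell. 1998. Combining labeled and unlabeled data with co-training. In *Proceedings of COLT*.

Michael Collins and Yoram Singer. 1999. Unsupervised models for named entity classification. In *Proceedings of EMNLP*.

Harald Cramér and Herman Wold. 1936. Some theorems on distribution functions. *Journal of the London Mathematical Society*, 11:290–294.

Sanjoy Dasgupta, Michael Littman, and David McAllester. 2001. PAC generalization bounds for co-training. In *Proceedings of NIPS*.

Tanya Khovanova and Dai Yang. 2013. Connected components of underlying graphs of halving lines. arXiv:1304.5658.

Gleb Koshevoy. 2002. The Tukey depth characterizes the atomic measure. *Journal of Multivariate Analysis*, 83:360–364.

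László Lovász. 1971. On the number of halving lines. *Annales Universitatis Scientiarum Budapestinensis, Sectio Mathematica*, 14:107–108.

Stanislav Nagy. 2018. Halfspace depth does not characterize probability distributions. arXiv:1810.09207.

Anja Struyf and Peter Rousseeuw. 1999. Halfspace depth and regression depth characterize the empirical distribution. *Journal of Multivariate Analysis*, 69:135–153.

Wei Wang and Zhi-Hua Zhou. 2017. Theoretical foundation of co-training and disagreement-based algorithms. arXiv:1708.04403.
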